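# Logistic Regression: Tight Bounds Beyond Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan, Koren and Levy (2014) proved that logistic regression over a ball of radius $D$ admits no convergence rate of the form $\mathrm{poly}(D)/T$ if the learner must output a linear predictor. We extend this impossibility to much larger classes of predictors and determine their rates. In $n\ge2$ dimensions, a linear score followed by an arbitrary learned link function has minimax excess loss $\tilde\Theta((n/T)^{3/4})$ and deterministic minimax regret $\tilde\Theta(n^{2/3}T^{1/3})$, once $T\gtrsim n$ and $D\ge4\sqrt n\log T$. Every deterministic online learner whose predictor ignores even one direction in each round has regret $\Omega(T^{1/3})$. For mixtures of $k$ logistic models, the optimal regret exponent is $1/3$ when $2\le k<n$ and $1/4$ when $k=n$. Regret $\mathrm{poly}(D)\log T$ becomes possible exactly at $k=n+1$.

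## 1 Introduction

Logistic regression is a standard method for predicting the probability of a binary outcome. When the comparator has norm at most $D$, gradient descent converges at rate $O(D/\sqrt T)$, and the Online Newton Step at rate $\tilde O(ne^D/T)$ (Hazan et al., 2007). McMahan and Streeter (2012) asked whether the exponential factor can be made polynomial. Hazan, Koren and Levy (2014) showed that it cannot. For $n\ge2$ and $T$ up to exponential in $D$, they proved lower bounds of $\Omega(\sqrt{D/T})$ on the excess loss and $\Omega(\sqrt{DT})$ on the regret. Marsden et al. (2021) extended the stochastic bound to slightly misspecified distributions.

These bounds apply only to learners that predict with a single logistic model. Foster et al. (2018), following Kakade and Ng (2004), obtained regret $O(n\log(DT))$ by mixing a continuum of models. Other improper methods are due to Jézéquel et al. (2020), Mourtada and Gaïffas (2022), and Di Gennaro et al. (2026). In the stochastic setting, Vijaykumar (2021) showed that a smoothed mixture of two models already attains a fast rate. Lower bounds on the regret of unrestricted learners are necessarily logarithmic in fixed dimension (see Shamir, 2020).

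This leaves open the power of the simplest modifications of a linear predictor, such as clipping, label smoothing, isotonic recalibration, or a small online ensemble. **How far must a learner depart from linear prediction to obtain a fast rate?**

We answer this question for two kinds of predictors. A *$k$-index predictor* is an arbitrary function of $k$ linear scores. A *$k$-ensemble* is a mixture of $k$ logistic models. We show that the stochastic impossibility of Hazan, Koren and Levy holds for all single-index predictors. Their online impossibility holds for all $(n-1)$-index predictors and all $n$-ensembles. None of the numbers $1$, $n-1$ and $n$ can be increased. The rates differ from those of linear predictors, and we prove matching upper bounds.

| Predictors | Stochastic excess loss | Online regret |
|---|---|---|
| Linear (previous work) | $T^{-1/2}$ | $T^{1/2}$ |
| Single-index | $\mathbf{T^{-3/4}}$ [Thms. 1, 6] | $\mathbf{T^{1/3}}$ [Thms. 3, 6] |
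| $k$-index or $k$-ensemble, $2\le k<n$ | $O(T^{-1})$ | $\mathbf{T^{1/3}}$ [Thms. 3, 6] |
| $n$-ensemble | $O(T^{-1})$ | $\mathbf{T^{1/4}}$ [Thms. 4, 6] |
| $(n+1)$-ensemble | $O(T^{-1})$ | $O(\log T)$ [Thm. 6] |

*Table 1: Rates for fixed $n\ge2$ and $T\le e^{cD}$, up to factors $\mathrm{poly}(D,\log T)$. Bold entries are the new tight rates. The entries $T^{-3/4}$ and $T^{1/3}$ are tight up to powers of $\log(DT)$ alone. The $T^{-1}$ entries are essentially due to Vijaykumar (2021).*

Our lower bounds build on an idea of Hazan, Koren and Levy: place rare instances on the nearly linear part of the loss. The new difficulty is that our learners can outperform every comparator, so the construction must make their extra freedom useless.

Our upper bounds round the exponential weights distribution to a simple predictor. Several ingredients come from earlier work. Smoothing is used by Foster et al. (2018), and the gain from mixing two predictors by Audibert (2007). Kotłowski et al. (2010) repair plug-in predictors by flattening them slightly. Matching two moments with $n+1$ points is familiar from filtering (Julier and Uhlmann, 2002).

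Section 2 gives the setting. Sections 3 and 4 present the lower and upper bounds, Section 5 proves the supporting lemmas, and Section 6 concludes.

## 2 Setting and Background

Throughout, $n,D,T\ge2$, and $c,C$ denote positive absolute constants. We set $\Lambda=\log(DT)$, and $\tilde O$ and $\tilde\Theta$ hide only powers of $\Lambda$. Write
$$\phi(z)=\log(1+e^z),\qquad \sigma=\phi',\qquad h=\phi''=\sigma(1-\sigma).$$

We absorb the label into the instance $x$, which satisfies $\|x\|\le1$. A *predictor* is a measurable $f:\mathbb R^n\to[0,1]$ with $f(x)+f(-x)=1$. It gives the probability assigned to the observed label, and its loss is $\ell(f,x)=-\log f(x)$. The linear predictor $p_w(x)=\sigma(-w\cdot x)$ has loss $\phi(w\cdot x)$. Comparators range over $\mathcal W=\{w:\|w\|\le D\}$. We consider two classes.

- The class $\mathcal I_k$ consists of the predictors $g(w_1\cdot x,\dots,w_k\cdot x)$, with any link $g$ and any $w_i\in\mathbb R^n$.
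- The class $\mathcal E_k\subseteq\mathcal I_k$ consists of the convex combinations $\sum_{i=1}^k\alpha_ip_{w_i}$.

The lower bounds allow $w_i$ of any norm. The ensembles in our upper bounds have all $w_i\in\mathcal W$.

### 2.1 Stochastic Logistic Regression

A possibly randomized algorithm receives $T$ independent samples from an unknown distribution and outputs $\hat f$ in a class $\mathcal F$. Let $L(f)=\mathbb E_x\ell(f,x)$. We denote by $\mathrm{Rate}(\mathcal F)$ the minimax value of
$$\mathbb E L(\hat f)-\min_{w\in\mathcal W}L(p_w).$$

### 2.2 Online Logistic Regression

In round $t$ the player chooses $f_t\in\mathcal F$ and then sees $x_t$. We denote by $\mathrm{Reg}(\mathcal F)$ the minimax value, over deterministic players, of
$$\sum_{t=1}^T\ell(f_t,x_t)-\min_{w\in\mathcal W}\sum_{t=1}^T\phi(w\cdot x_t).$$
Our online lower bounds also cover randomized players when the adversary sees $f_t$.

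Suppose a randomized player has expected regret at most $R$ on every fixed sequence. Outputting $f_t$ at a uniformly random time then gives $\mathrm{Rate}(\mathcal F)\le R/T$. All our stochastic upper bounds arise this way. Thus, against oblivious adversaries, randomized players obey the stochastic column of Table 1 multiplied by $T$.

### 2.3 Analytic Tools

We have $\sigma(z)^2=e^zh(z)$ and $e^{-|z|}/4\le h(z)\le e^{-|z|}$. Also $|h'|\le h$, so $h(z+d)/h(z)\in[e^{-|d|},e^{|d|}]$. This is the generalized self-concordance of Bach (2010). By integration, $B(z,d)=\phi(z+d)-\phi(z)-\sigma(z)d$ satisfies
$$\frac{h(z)d^2}{2+|d|}\le B(z,d)\le\min\{|d|,d^2/8\},\qquad B(z,d)\le h(z)d^2\ \text{ if }|d|\le1.\tag{1}$$

A centered log-concave real variable $X$ of variance $q$ satisfies
$$\Pr(|X|>\tau\sqrt q)\le e^{1-\tau}\quad(\tau\ge0),\qquad \Pr(X\ge c_0\sqrt q)\ge c_0,\tag{2}$$
for an absolute $c_0>0$. The first bound is from Lovász and Vempala (2007). It gives $\mathbb E|X|^3\le Cq^{3/2}$, so Cauchy–Schwarz gives $\mathbb EX_+=\frac12\mathbb E|X|\ge c\sqrt q$. The second bound then follows from the Paley–Zygmund inequality.

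Finally, if a log-concave density on $\mathcal W$ has mean $\bar w$ and covariance $\Sigma$, then
$$dd^\top\preceq\Sigma\quad\Longrightarrow\quad\bar w+d\in\mathcal W.\tag{3}$$
Indeed, for a unit vector $a$, the variable $Y=D-a\cdot w\ge0$ has a log-concave survival function $Q$ with $Q(0)=1$. Hence $Q(s+t)\le Q(s)Q(t)$. Integrating over $s,t\ge0$ gives $\mathrm{Var}\,Y\le(\mathbb EY)^2$, so $a\cdot d\le\sqrt{a^\top\Sigma a}\le D-a\cdot\bar w$.

## 3 Lower Bounds for Logistic Regression

The classes $\mathcal I_k$ and $\mathcal E_k$ are invariant under rescaling of $x$. We may therefore use instances of norm at most $R$ and comparators of norm at most $D/R$, for any $R>0$. Both constructions have a parameter $\theta>0$, assumed smaller than a suitable absolute constant. We write $m=\log(1/\theta)$.

### 3.1 Lower Bound for Stochastic Optimization

**Theorem 1.** *Let $1\le N\le n/2$ be an integer, $T\ge CN$, and $D\ge4\sqrt N\log T$. Then*
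$$\mathrm{Rate}(\mathcal I_1)\ge c\,(N/T)^{3/4}.$$

In particular, $N=1$ gives $\Omega(T^{-3/4})$ in every dimension $n\ge2$, for $T\le e^{D/4}$.

We first describe the idea. Take a planar distribution on points $(s,r)$ for which the logistic link is exactly calibrated for the score $s$. Rare instances are displaced to $r=\pm\delta$, with a small unknown bias. A comparator that knows the bias profits by tilting the score to $s+ur$. The learner could also tilt, and then adapt its link. However, adapting the link gains only $O(\theta u^2\delta^4)$, while the curvature of the loss costs order $\theta^2u^2\delta^2$. For $\delta^2\ll\theta$ the cost dominates. A further component of the distribution penalizes large tilts.

> **The distributions $\mathcal D_\chi$, $\chi\in[-1,1]$.** Set $\delta=\sqrt\theta/256$, $\epsilon=8\theta\delta$, $\omega(y)=(1-y^2)_+^2$, and
> $$a_0(s)=\theta\big(\mathbf 1\{|s-m|\le2\}+\omega(s-m)\big).$$
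> The distribution is the sum of four parts.
>
> 1. $r=0$, and $s$ has density $\theta\mathbf 1\{|s-m|\le2\}/32$.
> 2. $s$ has density $\theta\omega(s-m)/32$, and independently $r=\pm\delta$ with probabilities $(1\pm\chi\epsilon)/2$.
> 3. $r=0$, and $s<0$ has density $e^{|s|}a_0(|s|)/32$.
> 4. The remaining mass has $s=-8m$, with $r$ uniform on $[-4m,4m]$.

Since $\int\omega=16/15$, part 2 has mass $\theta/30$. Part 3 has mass below $1/3$, so part 4 has mass at least $1/2$. Let $L_\chi$ be the expected loss under $\mathcal D_\chi$, and set $\Delta=\theta\epsilon\delta=\theta^3/8192$.

**Lemma 2.** *There is a number $F$, depending only on $\theta$, such that:*

*(i) $32L_\chi(f)\ge F-5|\chi|\Delta$ for every $f\in\mathcal I_1$ and $\chi\in[-1,1]$;*

*(ii) $32L_\chi(p_w)\le F-\Delta/2$ for $\chi=\pm1$ and $w=(1,-\chi)$.*

The lemma is proved in Section 5.1.

*Proof of Theorem 1.* We use an argument of Assouad type. Set $\theta=(N/T)^{1/4}$, and draw independent fair signs $\chi_1,\dots,\chi_N$. To generate an instance, choose one of $N$ disjoint coordinate planes uniformly, and sample from $\mathcal D_{\chi_j}$ in the chosen plane $j$.

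Instances have norm at most $9m$. The comparator equal to $(1,-\chi_j)$ in each plane $j$ is admissible, because $9m\sqrt{2N}\le D$. Its loss is at most $(F-\Delta/2)/32$.

Let $\bar\chi_j$ be the posterior mean of $\chi_j$ given the sample. The restriction of $\hat f$ to each plane is single-index, and $\mathcal D_\chi$ is affine in $\chi$. Conditioning on the sample and the algorithm's randomness, Lemma 2(i) gives
$$32\,\mathbb EL(\hat f)\ge F-\frac{5\Delta}N\sum_j\mathbb E|\bar\chi_j|.$$

Now $\mathbb E|\bar\chi_j|$ is the total variation distance between the laws of the sample given $\chi_j=1$ and given $\chi_j=-1$. With the other signs fixed, the KL divergence of one observation is
$$\frac{\theta}{30N}\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{\theta\epsilon^2}{10N}=\frac1{10240\,T}.$$
Pinsker's inequality and convexity of total variation give $\mathbb E|\bar\chi_j|\le1/100$. The expected excess loss is therefore at least $(\frac12-\frac1{20})\Delta/32=\Omega(\theta^3)$. ∎

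### 3.2 Lower Bounds for Online Optimization

**Theorem 3.** *Let $1\le k<n$ and $1\le N\le n/(k+1)$ be integers, $T\ge CN$, and $D\ge4\sqrt N\log T$. Then*
$$\mathrm{Reg}(\mathcal E_k)\ge\mathrm{Reg}(\mathcal I_k)\ge c\,N^{2/3}T^{1/3}.$$

**Theorem 4.** *If $T\ge C$ and $D\ge4\log T$, then $\mathrm{Reg}(\mathcal E_n)\ge c\,T^{1/4}$.*

In each round the adversary finds a direction that the predictor ignores, or one along which all members of the ensemble agree. It injects noise in that direction. The player gains almost nothing from this noise, while the comparator profits from its accumulated sum.

To formalize this, let $e_1$ be the first basis vector and $A=\mathrm{diag}(\sqrt\theta/m,\frac18,\dots,\frac18)$. A *move* is a finitely supported distribution on instances of norm at most $6m$, together with numbers $K(x)$ and vectors $G(x)$. We require that $\mathbb EG=0$, that $\|G\|\le m$, and that
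$$\phi\big((e_1+Au)\cdot x\big)\le K(x)+u\cdot G(x)\qquad\text{for all }\|u\|\le1.\tag{4}$$
With $\beta=4096\,\theta$, the *value* of the move against $f$ is
$$\mathbb E\big[\ell(f,x)-K(x)+\beta\|G(x)\|^2\big].$$

**Lemma 5.** *Against every $f\in\mathcal I_{n-1}$ there is a move of value at least $\theta^2$. Against every $f\in\mathcal E_n$ there is a move of value at least $\theta^3$.*

The lemma is proved in Section 5.2.

*Proof of Theorems 3 and 4.* Suppose a move of value at least $\zeta$ is always available. The adversary samples $x_t$ from such a move and tracks $M_t=\sum_{i\le t}G_i(x_i)$. Let $\tau$ be the first time that $\|M_t\|\ge1/(4\beta)$, or $T$ if this never happens. After time $\tau$ it plays $x=0$, on which all predictors have loss $\log2$.

Since $M_t$ is a martingale, the potential
$$\Phi_t=\sum_{i\le t}\big(\ell(f_i,x_i)-K_i(x_i)\big)+\beta\|M_t\|^2$$
has conditional drift at least $\zeta$ up to time $\tau$. Hence $\mathbb E\Phi_\tau\ge\zeta\,\mathbb E\tau$. For small $\theta$ we have $m\le1/(4\beta)$, so $\beta\|M_\tau\|\le1/2$. Choosing a unit vector $u$ opposite to $M_\tau$ in (4) shows that the regret is at least
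$$\Phi_\tau-\beta\|M_\tau\|^2+\|M_\tau\|\ge\Phi_\tau+\tfrac12\|M_\tau\|.$$
Its expectation is at least
$$\zeta T\Pr(\tau=T)+\frac{\Pr(\tau<T)}{8\beta}\ge\min\Big\{\zeta T,\frac1{8\beta}\Big\}.$$

For $\mathcal E_n$, take $\theta=T^{-1/4}$ and $\zeta=\theta^3$. For $\mathcal I_{n-1}$, take $\theta=T^{-1/3}$ and $\zeta=\theta^2$. The comparators are admissible because $6m\cdot\frac98\le4\log T$. This proves Theorem 4, and Theorem 3 for $n=k+1$.

For the general case of Theorem 3, take $N$ disjoint blocks of $k+1$ coordinates. Run the adversary on each block in turn for $\lfloor T/N\rfloor$ rounds with radius $D/\sqrt N$, and play $0$ in any remaining rounds. The block comparators together form a vector of norm at most $D$, so the regrets add up to $\Omega(N(T/N)^{1/3})$. ∎

*Remark.* With explicit labels, intercepts and asymmetric links do not evade the bounds for $\mathcal I_k$. Present $x$ as the labeled example $(-yx,y)$, where $y$ is a fresh fair sign. By Jensen's inequality, a rule $\pi(y\mid\cdot)$ does no better on average than the predictor $\frac12\pi(1\mid-x)+\frac12\pi(-1\mid x)$, which uses the same linear scores.

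## 4 Upper Bounds for Logistic Regression

**Theorem 6.** *For all $n,D,T\ge2$:*

*(a) $\mathrm{Reg}(\mathcal I_1\cap\mathcal E_2)=\tilde O(n^{2/3}T^{1/3})$, attained by label smoothing.*

*(b) $\mathrm{Rate}(\mathcal I_1)=\tilde O((n/T)^{3/4})$, attained with monotone links.*

*(c) Both $\mathrm{Reg}(\mathcal E_{n+1})$ and $T\cdot\mathrm{Rate}(\mathcal E_2)$ are $O(n^2D^2\log(DT))$.*

*(d) $\mathrm{Reg}(\mathcal E_n)=\tilde O(D^2n^{3/4}T^{1/4}+n^2D^4)$.*

All four bounds come from one scheme.

> **Algorithm 1: Rounded exponential weights.** Given $\eta>0$, in round $t$:
>
> 1. Form the density $P_t(w)\propto\exp\big(-\eta\sum_{i<t}\phi(w\cdot x_i)\big)$ on $\mathcal W$.
> 2. Play the predictor that Lemma 7 assigns to $P_t$.

Define the mix loss
$$\mathrm{Mix}(P,x)=-\frac1\eta\log\mathbb E_{w\sim P}\,e^{-\eta\phi(w\cdot x)}.$$
A possibly random predictor $f$ has *gap* $\rho$ for $P$ if $\mathbb E\ell(f,x)\le\mathrm{Mix}(P,x)+\rho$ for every $\|x\|\le1$. Let $S=C_0\Lambda$, where $C_0$ is a sufficiently large absolute constant.

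**Lemma 7.** *For every log-concave density $P$ on $\mathcal W$, with mean $\bar w$, the following predictors exist.*

*(a) If $\eta\le S^{-6}$: a predictor $(1-\gamma)p_{\bar w}+\gamma p_0$ with gap $O(S^4\eta^2+1/T)$.*

*(b) If $\eta\le S^{-6}$: a random single-index predictor with a monotone link and gap $O(S^8\eta^3+1/T)$.*

*(c) If $\eta\le1/(800nD^2)$: an $(n+1)$-ensemble, and also a random $2$-ensemble, with gap $1/T$.*

*(d) If $\eta\le1/(800nD^4)$: an $n$-ensemble with gap $O(D^8\eta^3+1/T)$.*

The proof is in Section 5.3. The idea is that $p_{\bar w}$ already matches the mix loss, except on instances that it confidently misclassifies. On those instances the sigmoid is convex, so spreading an ensemble around $\bar w$ lowers the loss. With $n+1$ members we can spread in every direction. With $n$ members we either spread radially, or omit the direction of least variance and compensate by shrinking toward the origin.

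*Proof of Theorem 6.* We use the standard volume argument (Hazan et al., 2007). Each $P_t$ is log-concave, and the mix losses telescope to $-\eta^{-1}\log\mathbb E_{P_1}e^{-\eta\sum_t\phi(w\cdot x_t)}$. Shrink $\mathcal W$ toward the best comparator by the factor $1/(DT)$. The resulting set has $P_1$-mass $(DT)^{-n}$, and its points have total loss within $2$ of the optimum. Thus, with gap $\rho$, the expected regret on any fixed sequence is at most
$$n\Lambda/\eta+\rho T+2.$$

For (a) and (b) we may assume $n\le T$, since otherwise $p_0$ suffices. Take $\eta=S^{-6}(n/T)^{1/3}$ for (a), and $\eta=S^{-6}(n/T)^{1/4}$ for (b). Take $\eta=1/(800nD^2)$ for (c), and $\eta=\min\{1/(800nD^4),\,D^{-2}(n/T)^{1/4}\}$ for (d). The stochastic bounds follow from the conversion in Section 2.2. ∎

## 5 Proofs

### 5.1 Proof of Lemma 2

**Step 1: The logistic link.** Let $F_\chi(u)$ be $32$ times the integral of $\phi(s+ur)$ over parts 1–3. The number $F=F_\chi(0)$ does not depend on $\chi$, and $F=O(\theta m)$.

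Only part 2 depends on $u$, and there $h(s)\in[\theta/(4e),e\theta]$. Put $\mu=\int\omega(s-m)\sigma(s)\,ds$, which lies in $[1,16/15]$ for small $\theta$. For $|u|\le4$, (1) gives
$$\tfrac1{33}\theta^2u^2\delta^2\le F_\chi(u)-F-\mu\chi u\Delta\le3\theta^2u^2\delta^2.\tag{5}$$
For $\chi=\pm1$ and $u=-\chi$, the loss on part 4 is at most $\phi(-4m)\le\theta^4$. Since $\theta^2\delta^2=\Delta/8$, we obtain
$$32L_\chi(p_w)\le F-\Delta+\tfrac38\Delta+32\theta^4\le F-\Delta/2.$$
This proves (ii).

**Step 2: Large tilts.** After absorbing a scalar into the link, every $f\in\mathcal I_1$ has the form $g(r)$ or $g(s+ur)$, with $g(z)+g(-z)=1$. Consider the first form, or the second with $|u|>4$. Then, on at least half of part 4, the score is uniform on an interval symmetric about zero. Every link has average loss at least $\log2$ on such an interval. Hence $32L_\chi(f)\ge8\log2\ge F$, and (i) holds.

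**Step 3: Small tilts.** Let $|u|\le4$, and discard the nonnegative loss on part 4. Multiply the mass of parts 1–3 by $32$. For $z>0$, the score $s+ur$ then has density $b(z)=e^za_0(z)$ at $-z$. Its density at $z$ is
$$a(z)=a_0(z)+\theta\Big[\tfrac{1+\chi\epsilon}2\omega(z-m-u\delta)+\tfrac{1-\chi\epsilon}2\omega(z-m+u\delta)-\omega(z-m)\Big].$$
Both densities vanish outside $[m-2,m+2]$, and $a_0\ge\theta$ on that interval. The derivative $\omega'$ is bounded by $2$ and is $8$-Lipschitz. As $\epsilon\le\delta$,
$$|a-a_0|\le\theta(4u^2\delta^2+2\epsilon|u|\delta)\le18\,\theta|u|\delta^2.$$

The pair $\pm z$ contributes $-a\log g(z)-b\log(1-g(z))$ to the loss. Compared with the logistic value $p=\sigma(-z)$, the best choice of $g(z)$ saves
$$(a+b)\,\mathrm{KL}\Big(\frac a{a+b}\,\Big\|\,p\Big)\le\frac{(a-(a+b)p)^2}{(a+b)p(1-p)}=\frac{e^z(a-a_0)^2}{a+b}\le\frac{(a-a_0)^2}{a_0}.$$
Here we bounded the KL divergence by the $\chi^2$ divergence. Integrating, any link saves at most
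$$4\cdot18^2\,\theta u^2\delta^4\le\tfrac1{33}\theta^2u^2\delta^2.$$
By (5), $32L_\chi(f)\ge F+\mu\chi u\Delta\ge F-5|\chi|\Delta$. ∎

### 5.2 Proof of Lemma 5

If $f\in\mathcal I_{n-1}$, choose a unit vector $v$ orthogonal to all the $w_i$, and put $b=0$. If $f\in\mathcal E_n$, choose a unit vector $v$ orthogonal to the $n-1$ differences $w_i-w_1$, and let $b$ be the common value of $w_i\cdot v$. In both cases
$$\ell(f,yv)=\phi(yb)\qquad\text{for all }y\in\mathbb R.$$
In the moves below, any remaining probability goes to $x=0$, with $K=\log2$ and $G=0$. This point contributes nothing to the value.

**Case 1: $|b-v[1]|\ge1/2$.** Replacing $v$ by $-v$ if necessary, assume $b\ge v[1]+1/2$. Play $x=v$, with $K=\phi(v[1]+1/8)$ and $G=0$. The value is at least $\frac38\sigma(-1)\ge\theta^2$.

**Case 2: $|b-v[1]|<1/2$ and $|v[1]|\le1/2$.** Here $|b|\le1$. Use the following move.

| $x$ | Probability | $K(x)$ | $G(x)$ |
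|---|---|---|---|
| $-me_1$ | $1/4$ | $\theta+\theta^2$ | $-\theta^{3/2}e_1$ |
| $-2me_1$ | $1/4$ | $2\theta^2$ | $0$ |
| $x_\pm=me_1\pm v/2$ | $\theta/8$ each | $m\pm v[1]/2+2\theta$ | $\sqrt\theta e_1\pm Av/2$ |

We have $\mathbb EG=0$ and $\|G\|\le m$. In the first two rows, (4) follows from $\phi(y)\le e^y$ and from $e^d\le1+d+d^2$ for $|d|\le1$. In the last row it follows from $\phi(y)\le y+e^{-y}$, since the comparator's score is at least $m-1/2$. The contribution of these rows to $4\,\mathbb EK$ is $\theta(1+m)+5\theta^2$.

Put $r=f(me_1)+f(2me_1)$. We claim that
$$f(x_+)f(x_-)\le r^2.\tag{6}$$
For an index predictor this is immediate, since $f(x_\pm)=f(me_1)$. For an ensemble, write $p_i=p_{w_i}(me_1)$ and $d=|b|/2\le1/2$. The two factors are, in some order,
$$\sum_i\frac{\alpha_ip_i}{p_i+(1-p_i)e^{-d}}\le e^d\sum_i\alpha_ip_i$$
and
$$e^{-d}\sum_i\frac{\alpha_ip_i}{1-p_i(1-e^{-d})}\le e^{-d}\sum_i\alpha_i(p_i+p_i^2).$$
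The second bound uses $1-e^{-d}\le1/2$ and $(1-p/2)^{-1}\le1+p$ on $[0,1]$. Since $(1+e^z)^2\ge1+e^{2z}$, we have $p_i^2\le p_{w_i}(2me_1)$. This proves (6).

By (6) and $-\log f(-x)\ge f(x)$, the contribution of the listed rows to $4\,\mathbb E\ell(f,x)$ is at least
$$r-\theta\log r\ge\theta(1+m).$$
Thus $\mathbb E[\ell-K]\ge-5\theta^2/4$. The component of $v$ orthogonal to $e_1$ has squared norm at least $3/4$, so
$$\beta\,\mathbb E\|G\|^2\ge4096\,\theta\cdot\frac\theta4\cdot\frac3{4\cdot256}=3\theta^2.$$
The value is therefore at least $\theta^2$.

**Case 3: $|b-v[1]|<1/2$ and $|v[1]|>1/2$.** Here $b\ne0$, so this case occurs only for ensembles. We adapt the one-dimensional construction of Hazan, Koren and Levy.

Rescale $v$ and $b$ so that $v[1]=1$. Then $\|v\|\le2$, and $a=\|Av\|$ lies in $[\sqrt\theta/m,1/4]$. Since $\sigma(-y)\ge1/4$ on $[0,1]$, there is $\kappa\in(0,12m\theta]$ with $\kappa\sigma(-\kappa)=3m\theta$. Use the following move.

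| $x$ | Probability | $K(x)$ | $G(x)$ |
|---|---|---|---|
| $3mv$ | $\theta/2$ | $3m+\theta^2$ | $3mAv$ |
| $-\kappa v$ | $1/2$ | $\phi(-\kappa)+\kappa^2a^2/8$ | $-3m\theta Av$ |

Again $\mathbb EG=0$ and $\|G\|\le m$. In the first row, (4) holds because the comparator's score is at least $9m/4$. In the second row it follows from (1).

The player's two losses satisfy
$$\phi(3mb)\ge3mb,\qquad\phi(-\kappa b)\ge\phi(-\kappa)-3m\theta(b-1).$$
The terms in $b-1$ cancel in expectation, so $\mathbb E[\ell-K]\ge-\theta^3/2-9\theta^2m^2a^2$. On the other hand, $\beta\,\mathbb E\|G\|^2\ge4096\,\theta^2m^2a^2$. Since $m^2a^2\ge\theta$, the value is at least $\theta^3$. ∎

### 5.3 Proof of Lemma 7

Let $\Sigma$ be the covariance of $P$. For a given instance $x$, write
$$z=\bar w\cdot x,\qquad X=(w-\bar w)\cdot x,\qquad q=x^\top\Sigma x\le D^2,\qquad h=h(z).$$
We first bound the mix loss from below.

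**Lemma 8.** *Suppose that $H\ge\max\{2,\phi(z)\}$, that $\eta\le1/(4H)$, and that $\Pr(|X|>H)\le1/(4D^2T)$. Define $z_0$ by $e^{z_0}=1/(16H\eta)$. Then*
$$\mathrm{Mix}(P,x)\ge\phi(z)+\frac{hq}{8H}-2\eta q\,\mathbf 1\{z>z_0\}-\frac1T.\tag{7}$$

*Proof.* Let $B=B(z,X)$ and $Y=\phi(z+X)-\phi(z)=\sigma(z)X+B$. Since $|X|\le2D$, (1) gives
$$\mathbb EB^2\le H\,\mathbb EB+\frac1T,\qquad\mathbb EB\ge\frac{h\,(q-1/T)}{2H}.$$
As $\eta Y\ge-\eta H\ge-1$, we have $e^{-\eta Y}\le1-\eta Y+\eta^2Y^2$. Using $\mathbb EX=0$ and $Y^2\le2\sigma(z)^2X^2+2B^2$, we get
$$\mathrm{Mix}(P,x)-\phi(z)\ge\tfrac12\mathbb EB-2\eta\sigma(z)^2q-\frac{2\eta}T\ge\frac{hq}{4H}-2\eta\sigma(z)^2q-\frac1T.$$
If $z\le z_0$, then $2\eta\sigma(z)^2=2\eta e^zh\le h/(8H)$. Otherwise use $\sigma\le1$. ∎

#### 5.3.1 Single-index predictors

Take $H=S^2$. Since $\eta\le S^{-6}$, we have $z_0\ge2$. Call $x$ *regular* if $|z|\le S$ and $\sqrt q\le S$. By (2), Lemma 8 applies to every regular $x$. Every other $x$ satisfies
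$$z+\sqrt q/S\le-2\Lambda\qquad\text{or}\qquad\mathrm{Mix}(P,x)\ge\Lambda.\tag{8}$$

To see this, suppose the first inequality fails. If $\sqrt q\le S$, then $z>-2\Lambda-1>-S$, so irregularity forces $z>S$. If $\sqrt q>S$, then $z+c_0\sqrt q\ge c_0S-2\Lambda-1\ge c_0S/2$. In either case (2) gives $\Pr(z+X\ge c_0S/2)\ge c_0$. Hence
$$\mathrm{Mix}(P,x)\ge\frac1\eta\,\mathbb E\big[1-e^{-\eta\phi(z+X)}\big]\ge c_0^2S/4\ge\Lambda.$$

**Part (a).** Let $\gamma=1/T+256S^4\eta^2$. The loss of $(1-\gamma)p_{\bar w}+\gamma p_0$ is
$$\phi(z)-\log\big(1+\gamma(e^z-1)/2\big).$$
It is at most $\phi(z)+\gamma$, and also at most $\log(2/\gamma)\le\Lambda$. By (7) and (8), these two bounds handle every instance except a regular one with $z>z_0$. For such an instance the loss is at most
$$\phi(z)-\log(1+\gamma e^{z_0}/4)\le\phi(z)-\log(1+4\eta S^2)\le\phi(z)-2\eta q,$$
and (7) applies again.

**Part (b).** We randomize between two opposite perturbations of the link, so that their first-order costs cancel. Set $\kappa=16S^3\eta$ and
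$$\psi(y)=\mathrm{sign}(y)\big(\min\{|y|,S+1\}-z_0+1\big)_+^2,$$
$$g_\pm(y)=\Big(1-\frac1T\Big)\sigma\big(-y\mp\kappa\psi(y)\big)+\frac1{2T}.$$
The function $\psi$ is odd, bounded by $S^2$, and $2S$-Lipschitz. Also $\kappa S^2\le1/2$. Hence $g_\pm$ are valid monotone links. Draw $d\sim\mathcal N(0,S^{-3}\Sigma)$, and play $g_+(\bar w\cdot x)$ or $g_-((\bar w+d)\cdot x)$ with probability $1/2$ each.

The loss never exceeds $\Lambda$. Let $\xi=d\cdot x$. The event $|\xi|\le\sqrt q/(2S)$ fails with probability at most $2e^{-S/8}\le1/(\Lambda T)$, so we may condition on it at a cost of $1/T$. After conditioning, $\xi$ is symmetric, with variance $\nu\in[q/(2S^3),\,q/S^3]$. Irregular instances are now handled by (8), since under its first alternative the loss is $O(1/T)$.

Let $x$ be regular, so that $|\xi|\le1/2$, and put $J=\sigma\psi$. For all $y$,
$$h(y)\psi(y)^2\le e^{1-z_0}\max_{t\ge0}t^4e^{-t}\le13e^{-z_0}.$$
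By (1), it follows that
$$-\log g_\pm(y)\le\phi(y)\pm\kappa J(y)+13\kappa^2e^{-z_0}+2/T.$$
The expected loss is therefore at most
$$\phi(z)+\frac{h\nu}2-\frac\kappa2\,\mathbb E\big[J(z+\xi)-J(z)\big]+13\kappa^2e^{-z_0}+\frac2T.\tag{9}$$

On $|y-z|\le1/2$ the derivative $J'$ is Lipschitz. Almost everywhere on this interval, $\sigma(y)\psi''(y)\ge\mathbf 1\{y>z_0-1\}-4h(y)$. Since $J''=\sigma\psi''+2\sigma'\psi'+\sigma''\psi$, we obtain
$$J''(y)\ge\mathbf 1\{y>z_0-1\}-(4+4S+S^2)h(y)\ge\mathbf 1\{z>z_0\}-4S^2h.$$
By Taylor's theorem and $\kappa S^2\le1/2$, the expression (9) is at most
$$\phi(z)+h\nu-\frac{\kappa\nu}4\mathbf 1\{z>z_0\}+13\kappa^2e^{-z_0}+\frac2T.$$
Finally, $\nu\le q/(8H)$, $\kappa\nu/4\ge2\eta q$, and $\kappa^2e^{-z_0}=O(S^8\eta^3)$. Comparison with (7) proves (b).

#### 5.3.2 Ensembles

Now take $H=2D$, so that (7) holds for every $x$. We have $z_0\ge2$ in part (c) and $z_0\ge4$ in part (d).

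**Lemma 9.** *Let $\xi$ have mean zero and variance $\nu$, with $|\xi|\le1/2$. For every real $z$,*
$$-\log\mathbb E\,\sigma(-z-\xi)\le\phi(z)+2h(z)\nu.$$
*If $z\ge2$, the left side is at most $\phi(z)-\nu/12$.*

*Proof.* The function $p(y)=\sigma(-y)$ satisfies $|(\log p)'|\le1$ and $p''(y)/p(y)=\sigma(y)^2-h(y)$. For $|y-z|\le1/2$ this gives $p''(y)\ge-e\,h(z)p(z)$. If $z\ge2$, then $\sigma(y)^2-h(y)\ge1/2$ on that interval, so $p''(y)\ge p(z)/4$. By Taylor's theorem, $\mathbb Ep(z+\xi)/p(z)$ is at least $1-e\,h(z)\nu/2$ in general, and at least $1+\nu/8$ when $z\ge2$. Take logarithms, using $h(z)\le1/4$ and $\nu\le1/4$. ∎

For a matrix $\Gamma\succeq0$ of rank $r$, a linear image of a regular simplex gives $r+1$ equally weighted vectors $d_i$ with mean zero and covariance $\Gamma$. They satisfy $d_id_i^\top\preceq(r+1)\Gamma$. We call them a *simplex for $\Gamma$*.

**Part (c).** Take a simplex for $24\eta\Sigma$, and mix the models $\bar w+d_i$ uniformly. These lie in $\mathcal W$ by (3), and $|d_i\cdot x|^2\le24(n+1)\eta D^2\le1/4$. Apply Lemma 9 with $\nu=24\eta q$. If $z>z_0$, the loss is at most $\phi(z)-2\eta q$. Otherwise it is at most
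$$\phi(z)+48\eta hq\le\phi(z)+\frac{hq}{16D}.$$
By (7), the gap is $1/T$.

For the random $2$-ensemble, draw $i$ uniformly and mix $\bar w\pm d_i$ equally. The bounds of Lemma 9 are affine in $\nu$, so the same estimates hold in expectation.

**Part (d).** Let $\lambda>0$ be the smallest eigenvalue of $\Sigma$, with unit eigenvector $v$. Then
$$z^2\le D^2\|x\|^2\le D^2q/\lambda.\tag{10}$$

*Case 1: $\lambda\ge192\eta D^5$.* Mix the two models $(1\pm\delta)\bar w$ equally, where $\delta^2=6\eta D^2$. Since $\|\delta\bar w\|^2\le6\eta D^4\le\min\{\lambda,1/4\}$, both lie in $\mathcal W$ by (3), and Lemma 9 applies with $\nu=\delta^2z^2$. If $z>z_0$, then $\nu/12\ge2\eta q$. In any case, (10) gives
$$2h\nu\le\frac{12\eta D^4hq}\lambda\le\frac{hq}{16D}.$$
By (7), the gap is $1/T$.

*Case 2: $\lambda<192\eta D^5$.* The matrix $24\eta(\Sigma-\lambda vv^\top)$ has rank $n-1$, so it has a simplex of $n$ vectors. Set $\epsilon=\eta\lambda$, and mix the models $(1-\epsilon)\bar w+d_i$ uniformly. They lie in $\mathcal W$, by (3) applied to $d_i/(1-\epsilon)$.

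Lemma 9 applies at $z'=(1-\epsilon)z$, with
$$24\eta(q-\lambda)\le\nu\le24\eta q.$$
Also $|z-z'|\le\eta D^3\le1/2$, so $h(z')\le2h$.

If $z>z_0\ge4$, then $z'\ge2$ and $\phi(z')\le\phi(z)-2\epsilon$. The loss is then at most
$$\phi(z)-2\eta\lambda-2\eta(q-\lambda)=\phi(z)-2\eta q.$$

If $z\le z_0$, the loss is at most $\phi(z')+96\eta hq\le\phi(z')+hq/(32D)$. For $z\ge0$ we have $\phi(z')\le\phi(z)$. For $z<0$ we have $\sigma(z')^2\le h(z')\le2h$. Convexity, (10) and the AM–GM inequality then give
$$\phi(z')-\phi(z)\le\epsilon|z|\sqrt{2h}\le\eta D\sqrt{2\lambda hq}\le\frac{hq}{32D}+16\eta^2\lambda D^3.$$
By (7), the gap is at most $3072D^8\eta^3+1/T$. ∎

## 6 Summary and Open Questions

The obstruction to fast rates in logistic regression extends well beyond linear predictors. In the stochastic setting it survives every recalibration of a single score. For deterministic online players it disappears only with $n$ linear scores, or with $n+1$ members in an ensemble.

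Three questions remain. Our bounds for $n$-ensembles match in $T$, but differ by polynomial factors in $n$ and $D$. The joint dependence on $n$ and $k$ in Theorem 3 is shown to be tight only for bounded $k$. Finally, the $(n/T)^{3/4}$ upper bound holds in expectation, and we do not know whether a single-index learner can attain it with high probability.
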